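\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb E}\def\Prob{\mathbb P}\def\R{\mathbb R}
\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cE{\mathcal E}\def\cO{\mathcal O}
\def\bA{\mathbf A}\def\bC{\mathbf C}\def\fg{\mathfrak g}\def\sh{\mathsf h}
\def\wh{\widehat}\def\wt{\widetilde}\def\e{\varepsilon}
\def\lan{\langle}\def\ran{\rangle}\def\law{\operatorname{law}}

\begin{document}

\title{\bf The Exact Wasserstein Turnpike Exponent for Generic Periodic Mean-Field Stochastic Linear-Quadratic Control}
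\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Sun, Yuan and Zhang proved a mean-square turnpike estimate for periodic mean-field stochastic linear-quadratic problems, and deduced from it an estimate in the quadratic Wasserstein distance. We determine the best exponent in the second estimate. We keep their hypotheses and add a controllability condition on the closed-loop noise, which is shown to hold on an open dense set of coefficients. For almost every initial state the exponent is then
$$\max\{\wh\gamma,\ \Lambda(2),\ \Lambda(1+\kappa/2)\}.$$
Here $\wh\gamma$ is the top Floquet exponent of the closed-loop mean, $\Lambda$ is the moment Lyapunov function of the closed-loop fluctuation, and $\kappa>2$ is the tail index of the turnpike. In particular, the law converges strictly faster than the trajectory unless the mean limits both. We obtain the corresponding formula for every Wasserstein order in $[2,\kappa)$. An example with constant coefficients shows that the added condition cannot be dropped.

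\medskip\noindent{\bf Key words.}
Turnpike property, mean-field control, periodic coefficients, Wasserstein distance, moment Lyapunov exponent, heavy tails.

\medskip\noindent{\bf AMS 2020 Mathematics Subject Classification.} 49N10, 49N20, 49N80, 60H25, 93E20.

\section{Introduction}

We work on a filtered probability space that satisfies the usual conditions and carries a scalar Brownian motion $W$. The initial $\sigma$-field is assumed to support random vectors with any prescribed law. A square integrable, progressively measurable control $u$ with values in $\R^m$ drives the $\R^n$-valued state
\begin{equation}\label{state}
\begin{aligned}
dX&=\{AX+\bar A\E X+Bu+\bar B\E u+b\}dt\\
&\quad+\{CX+\bar C\E X+Du+\bar D\E u+\sigma\}dW,\qquad X(0)=x,
\end{aligned}
\end{equation}
at the cost
\begin{equation}\label{cost}
\begin{aligned}
J_T(x;u)=\E\int_0^T\big[&\lan QX,X\ran+2\lan SX,u\ran+\lan Ru,u\ran+2\lan q,X\ran+2\lan r,u\ran\\
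&+\lan\bar Q\E X,\E X\ran+2\lan\bar S\E X,\E u\ran+\lan\bar R\E u,\E u\ran\big]dt.
\end{aligned}
\end{equation}
The coefficients are deterministic functions of time with period $\tau$.

\medskip
{\bf Problem (MFLQ)$_T$.} Given $x\in\R^n$, minimize $J_T(x;\cdot)$ subject to \eqref{state}.
\medskip

For fixed $T$ this problem was solved by Yong \cite{Yong} and Sun \cite{Sun}. Write $(\bar X_T,\bar u_T)$ for the optimal pair. Its behavior for large $T$ was studied by Sun--Yuan--Zhang \cite{SYZ}, following Sun--Wang--Yong \cite{SWY} and Sun--Yong \cite{SY1,SY2}. Under stabilizability and detectability assumptions they constructed a pair $(X^*,u^*)$, periodic in law, such that
$$\E\big[|\bar X_T(t)-X^*(t)|^2+|\bar u_T(t)-u^*(t)|^2\big]\le K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big]$$
for some $\lambda>0$. Their closing corollary gives a bound of the same form for the Wasserstein distance between the laws.

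That corollary uses one particular coupling, in which both processes are driven by the same Brownian path. This raises the following question.

\medskip
{\it How fast does the optimal law really approach the periodic turnpike law, and which features of the problem determine the rate?}
\medskip

Later work treats ergodic formulations \cite{BJ1,JJSY}, common noise \cite{BJ2}, graphon interaction \cite{BCJ} and regime switching \cite{MRW}. To our knowledge, none of it identifies this rate. Sampled once per period, the closed-loop fluctuation is a perturbed affine recursion of the type studied by Kesten \cite{Kesten} and Goldie \cite{Goldie}. For such recursions, the usual Wasserstein bounds also use the same noise for both copies; see \cite{BR}, and \cite{QBG} for a recent general framework. Centering gives faster decay in Zolotarev's metric of order two \cite{RR}. However, the comparison with the quadratic Wasserstein distance \cite{Rio} costs a square root, which cancels the gain.

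Let $\Lambda(p)$ be the growth exponent of the $p$-th moment of the closed-loop fundamental matrix, $\kappa$ its positive zero, and $\wh\gamma$ the growth exponent of the closed-loop mean. Our contributions are the following.

\medskip
$\bullet$ Assume the hypotheses (A1)--(A3) of \cite{SYZ} and the controllability condition (A4) below. For $2\le\alpha<\kappa$, the exponent of approach in the Wasserstein distance of order $\alpha$ is
$$\gamma_\alpha=\max\Big\{\wh\gamma,\ \Lambda(2),\ \Lambda\Big(1+\kappa-\frac\kappa\alpha\Big)\Big\}<0.$$
It is an upper bound for every initial state and is attained for almost every initial state. Thus, even for $\alpha=2$, the rate can depend on moments of order higher than two.

\medskip
$\bullet$ Under the same assumptions, the trajectory exponent is $\max\{\wh\gamma,\Lambda(\alpha)/\alpha\}$ for almost every initial state. The law converges strictly faster exactly when $\wh\gamma<\Lambda(\alpha)/\alpha$.

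\medskip
$\bullet$ In every dimension, (A4) holds on an open dense subset of the coefficients satisfying (A1)--(A3), although there is only one Brownian motion. The proof relies on time dependence. We give a problem with constant coefficients for which the formula fails, and for which an arbitrarily small periodic perturbation makes the rate jump.

\medskip
The number $1+\kappa/2$ has a simple origin. The $p$-th moments of the two laws differ by at least about $e^{\Lambda(p)t}$. The quadratic Wasserstein distance controls this difference as long as the gradient of $|y|^p$ is square integrable, that is, for $p<1+\kappa/2$. The main work is to show that there is no further obstruction. We use the dynamic formulation of transport \cite{BB} and prove an inequality of Doeblin--Fortet type \cite{DF} for velocity fields. The use of an interpolation that dominates a multiple of the target law is adapted from Peyre \cite{Peyre}.

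Section \ref{S2} collects the assumptions and the results needed from \cite{SYZ}. Section \ref{S3} introduces (A4) and proves that it is generic. Section \ref{S4} studies the tail of the turnpike, and Section \ref{S5} finds the rate for the limiting closed loop. Section \ref{S6} returns to Problem (MFLQ)$_T$.

\section{Preliminaries}\label{S2}

We write $|\cdot|$ for the Euclidean norm and the induced operator norm, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. The Wasserstein distance $d_\alpha(\mu,\nu)$ is the infimum of $\|\xi-\xi'\|_\alpha$ over $\xi\sim\mu$ and $\xi'\sim\nu$. The open ball with center $y$ and radius $s$ is $\mathbb B(y,s)$, and
$$w(y)=(1+|y|^2)^{1/2}.$$
Positive constants $K,c$ may change from line to line and may depend on $x$, but never on time or on the horizon. We set $\wh A=A+\bar A$ and define $\wh B,\wh C,\wh D,\wh Q,\wh S,\wh R$ likewise.

The system $[A,C]$ is $dX=AXdt+CXdW$. It is {\it stable} if its solutions decay exponentially in mean square. The system $[A,C;B,D]$ is {\it stabilizable} if $[A+B\Theta,C+D\Theta]$ is stable for some bounded $\tau$-periodic $\Theta$. The system $[A,C\,|\,E]$ is {\it exactly detectable} if every solution of $[A,C]$ with deterministic $X(0)$ and with $E(t)X(t)=0$ a.s.\ for a.e.\ $t$ tends to zero in mean square. The hypotheses of \cite{SYZ} are these.

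\medskip\noindent
{\bf (A1)} All coefficients are bounded, measurable and $\tau$-periodic, and $Q,\bar Q,R,\bar R$ are symmetric.

\medskip\noindent
{\bf (A2)} $R$ and $\wh R$ are uniformly positive definite, $Q-S^\top R^{-1}S\ge0$, and $\wh Q-\wh S^\top\wh R^{-1}\wh S\ge0$.

\medskip\noindent
{\bf (A3)} $[A,C;B,D]$ and $[\wh A,0;\wh B,0]$ are stabilizable, and the following systems are exactly detectable:
$$[A-BR^{-1}S,\,C-DR^{-1}S\,|\,(Q-S^\top R^{-1}S)^{1/2}],\qquad
[\wh A-\wh B\wh R^{-1}\wh S,\,0\,|\,(\wh Q-\wh S^\top\wh R^{-1}\wh S)^{1/2}].$$

Consider the equations
\begin{equation}\label{Ric}
\left\{\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q-\Theta^\top(R+D^\top PD)\Theta=0,\\
&\dot\Pi+\Pi\wh A+\wh A^\top\Pi+\wh C^\top P\wh C+\wh Q-\wh\Theta^\top(\wh R+\wh D^\top P\wh D)\wh\Theta=0,\\
&\dot\eta+(\wh A+\wh B\wh\Theta)^\top\eta+\wh C^\top P\sigma+q+\wh\Theta^\top(\wh D^\top P\sigma+r)+\Pi b=0,
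\end{aligned}\right.
\end{equation}
where
\begin{equation}\label{gains}
\begin{aligned}
\Theta&=-(R+D^\top PD)^{-1}(B^\top P+D^\top PC+S),\\
\wh\Theta&=-(\wh R+\wh D^\top P\wh D)^{-1}(\wh B^\top\Pi+\wh D^\top P\wh C+\wh S),\\
v&=-(\wh R+\wh D^\top P\wh D)^{-1}(\wh B^\top\eta+\wh D^\top P\sigma+r).
\end{aligned}
\end{equation}
The next lemma gathers \cite[Lemma 2.1, Propositions 4.2, 4.3 and 6.2, Theorem 4.5, and Section 5]{SYZ}.

\begin{lemma}\label{known}
Let {\rm(A1)--(A3)} hold.

{\rm(i)} System \eqref{Ric} has a unique solution $(P_T,\Pi_T,\eta_T)$ on $[0,T]$ that vanishes at $T$ and has $P_T,\Pi_T\ge0$. With the corresponding functions \eqref{gains},
$$\bar u_T=\Theta_T(\bar X_T-\E\bar X_T)+\wh\Theta_T\E\bar X_T+v_T.$$

{\rm(ii)} It has a unique $\tau$-periodic solution $(P,\Pi,\eta)$ with $P,\Pi\ge0$. Put
$$\cA=A+B\Theta,\quad\cC=C+D\Theta,\quad\wh\cA=\wh A+\wh B\wh\Theta,\quad\wh\cC=\wh C+\wh D\wh\Theta.$$
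Then $[\cA,\cC]$ and $[\wh\cA,0]$ are stable, and for some $\lambda_0>0$,
\begin{equation}\label{rough}
|P_T(t)-P(t)|+|\Pi_T(t)-\Pi(t)|+|\eta_T(t)-\eta(t)|\le Ke^{-\lambda_0(T-t)}.
\end{equation}

{\rm(iii)} The equation
\begin{equation}\label{closed}
dX=\{\cA(X-\E X)+\wh\cA\E X+\wh Bv+b\}dt+\{\cC(X-\E X)+\wh\cC\E X+\wh Dv+\sigma\}dW
\end{equation}
has a square integrable solution $X^*$ whose law is $\tau$-periodic. It is unique in law.
\end{lemma}

Put $x^*=\E X^*$ and $u^*=\Theta(X^*-x^*)+\wh\Theta x^*+v$. Let $\mu^*(t),\nu^*(t),\bar\mu_T(t),\bar\nu_T(t)$ be the laws of $X^*(t),u^*(t),\bar X_T(t),\bar u_T(t)$.

Let $\Phi$ and $\wh\Phi$ be the fundamental matrices of $[\cA,\cC]$ and $[\wh\cA,0]$. Define
$$\wh\gamma=\lim_{k\to\infty}\frac{\log|\wh\Phi(k\tau)|}{k\tau},\qquad
\Lambda(p)=\lim_{k\to\infty}\frac{\log\E|\Phi(k\tau)|^p}{k\tau},\qquad
\kappa=\sup\{p>0:\Lambda(p)<0\}.$$
The function $\Lambda$ is the moment Lyapunov function; see \cite{Arnold}. By submultiplicativity, for $p\ge0$ both limits exist and equal the infimum over $k$. They are finite, since $|M|^n\ge|\det M|$. By H\"older's inequality $\Lambda$ is convex, and $\Lambda(0)=0$. Stability gives $\wh\gamma<0$ and $\Lambda(2)<0$. Hence $\kappa>2$ and $\Lambda<0$ on $(0,\kappa)$. If $\kappa<\infty$, then $\Lambda(\kappa)=0$ and $\Lambda>0$ on $(\kappa,\infty)$.

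\section{A controllability condition and its genericity}\label{S3}

The centered turnpike $Y^*=X^*-x^*$ solves
\begin{equation}\label{fluct}
dY=\cA Ydt+(\cC Y+z)dW,\qquad z=\wh\cC x^*+\wh Dv+\sigma.
\end{equation}
Let $G$ be the connected group of maps $y\mapsto My+\xi$ with $\det M>0$. We identify such a map with the pair $(M,\xi)$ and with the matrix $\left(\begin{smallmatrix}M&\xi\\0&1\end{smallmatrix}\right)$. The Lie algebra $\fg$ consists of the square matrices of size $n+1$ whose last row is zero. The flow $g(t)\in G$ of \eqref{fluct} satisfies
\begin{equation}\label{flow}
dg=\bA g\,dt+\bC g\,dW,\quad g(0)=I,\qquad
\bA=\begin{pmatrix}\cA&0\\0&0\end{pmatrix},\quad\bC=\begin{pmatrix}\cC&z\\0&0\end{pmatrix}.
\end{equation}

\noindent
{\bf (A4)} For some integer $N\ge1$, the law of $g(N\tau)$ has a Lebesgue density on $G$, and its support contains a neighborhood of $I$.

\medskip
No regularity of the density is required. The condition does exclude purely additive noise, $\cC=0$.

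\begin{theorem}\label{generic}
Fix $n,m,\tau$, and give the set of coefficients satisfying {\rm(A1)--(A3)} the $L^\infty$ norm. Then {\rm(A4)} holds on an open dense subset. The same is true, for this norm, within the smooth coefficients and within the problems without mean-field terms.
\end{theorem}

We prepare the proof with two lemmas. For $\psi\in C([0,\tau];G)$, $\bC\in L^\infty(0,\tau;\fg)$ and $h\in L^2(0,\tau)$, define
$$\dot\Gamma^h=h\,\psi^{-1}\bC\psi\,\Gamma^h,\quad\Gamma^h(0)=I,\qquad\cE_{\psi,\bC}(h)=\psi(\tau)\Gamma^h(\tau)\in G.$$
The map $\cE_{\psi,\bC}$ is $C^1$ on $L^2$, and its restrictions to finite-dimensional affine subspaces extend to entire functions. Call $(\psi,\bC)$ {\it regular} if $\cE_{\psi,\bC}$ takes the value $I$ at a point where its differential is onto. By the implicit function theorem, the regular pairs form an open set.

The first lemma uses the stratification method; see \cite{DLS}.

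\begin{lemma}\label{regular}
If $(g,\bC)$ is regular with positive probability, then {\rm(A4)} holds with $N=1$.
\end{lemma}

\begin{proof}
Work on Wiener space. Write $\cE=\cE_{g,\bC}$, and let $\mathsf T_h$ be the shift by $\int_0^\cdot h$. By the Cameron--Martin theorem, $\mathsf T_h$ preserves null sets. Both $g\circ\mathsf T_h$ and $g\Gamma^h$ solve \eqref{flow} with $\bA+h\bC$ in place of $\bA$, so they coincide. Thus, for each $h$, almost surely,
\begin{equation}\label{shift}
g(\tau)\circ\mathsf T_h=\cE(h),\qquad\cE(\cdot)\circ\mathsf T_h=\cE(h+\cdot).
\end{equation}
Apply the first identity to a countable dense set of $h$. By continuity, the whole range of $\cE$ lies almost surely in the support of the law of $g(\tau)$. For a regular pair this range contains a neighborhood of $I$.

Next, let $\Omega'$ be the event that the differential of $\cE$ is onto somewhere. It has positive probability. By \eqref{shift} it is invariant, up to null sets, under every $\mathsf T_h$. Such an event has probability one \cite[Theorem 2.5.2]{Bog}.

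Take increasing finite-dimensional subspaces $H_j\subset L^2$ with dense union. Let $\Omega_j$ be the event that the differential of $\cE|_{H_j}$ is onto somewhere. Then $\Omega'=\bigcup_j\Omega_j$, and $\Omega_j$ is invariant under $\mathsf T_h$ for $h\in H_j$. Let $\mathcal N\subset G$ be a Borel null set. On $\Omega_j$, the analytic map $\cE|_{H_j}$ is a submersion almost everywhere, so the preimage of $\mathcal N$ is null in $H_j$. By Fubini's theorem, $\Omega_j\cap\{\cE(h)\in\mathcal N\}$ is null for some $h\in H_j$. By \eqref{shift}, so is $\Omega_j\cap\{g(\tau)\in\mathcal N\}$. Hence $\Prob(g(\tau)\in\mathcal N)=0$.
\end{proof}

The second lemma uses rapidly oscillating inputs, a classical device; see \cite{KJ}.

\begin{lemma}\label{ripple}
Suppose that $E_1,\dots,E_d$ is a basis of $\fg$, or that $\bC$ is constant and $\bC,E_1,\dots,E_d$ is a basis. Fix $\e>0$, and let $g^j$ solve \eqref{flow} with $\bC$ replaced by
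$$\bC_j(t)=\bC(t)+\e\sum_{i=1}^dE_i\cos(2\pi ijt/\tau).$$
For all large integers $j$, the pair $(g^j,\bC_j)$ is regular with positive probability.
\end{lemma}

\begin{proof}
The processes $g^j$ and $(g^j)^{-1}$ solve linear equations with uniformly bounded coefficients. By Kolmogorov's criterion there is a compact set $\mathcal K\subset C([0,\tau];G)$ with $\Prob(g^j\in\mathcal K)\ge1/2$ for all $j$. We show that $(\psi,\bC_j)$ is regular for all $\psi\in\mathcal K$ once $j$ is large.

If not, then along a subsequence there are paths $\psi_j\to\psi$ in $\mathcal K$ such that $(\psi_j,\bC_j)$ is not regular. Choose a smooth path $\Gamma_0:[0,\tau]\to G$ from $I$ to $\psi(\tau)^{-1}$. For $a\in\fg$, the path $\Gamma_0(t)e^{ta}$ solves $\dot\Gamma=F_a\Gamma$, where
$$F_a=\dot\Gamma_0\Gamma_0^{-1}+\Gamma_0a\Gamma_0^{-1}.$$
Write $\psi F_a\psi^{-1}=c_{a,0}\bC+\sum_ic_{a,i}E_i$, with $c_{a,0}=0$ in the first case of the lemma. The coefficients are continuous in $t$ and affine in $a$. Put
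$$h_{j,a}(t)=c_{a,0}(t)+\frac2\e\sum_{i=1}^dc_{a,i}(t)\cos(2\pi ijt/\tau).$$
By the Riemann--Lebesgue lemma, $h_{j,a}\psi_j^{-1}\bC_j\psi_j\to F_a$ weakly in $L^2$. Weak convergence of the coefficients of a linear ODE implies uniform convergence of its solutions, by Gronwall's inequality and the Arzel\`a--Ascoli theorem. Therefore
$$\cE_{\psi_j,\bC_j}(h_{j,a})\longrightarrow\psi(\tau)\Gamma_0(\tau)e^{\tau a}=e^{\tau a}.$$
The left sides are entire in $a$ and locally bounded, uniformly in $j$, for complex $a$. So the convergence is locally in $C^1$. The limit equals $I$ at $a=0$ and has an invertible differential there. Hence $(\psi_j,\bC_j)$ is regular for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $\mathscr G$ be the set of coefficients for which $(g,\bC)$ is regular with positive probability. By Lemma \ref{regular}, it suffices to show that $\mathscr G$ is open and dense.

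{\it Openness.} The matrix $P(0)$ is a fixed point of the backward period map of the first equation in \eqref{Ric}. The differential of this map at $P(0)$ is $H\mapsto\E[\Phi(\tau)^\top H\Phi(\tau)]$, whose spectral radius is less than one. By the implicit function theorem, nearby coefficients have a nearby periodic solution, and its gain is still stabilizing. This solution solves the closed-loop Lyapunov equation with source $Q+\Theta^\top S+S^\top\Theta+\Theta^\top R\Theta$, which is nonnegative by (A2). It is therefore nonnegative, and so it is the solution in Lemma \ref{known}(ii).

The same argument applies to $\Pi$. The functions $\eta$ and $x^*$ are the periodic solutions of linear equations whose period maps do not have the eigenvalue one. Hence $(\bA,\bC)$ depends continuously on the coefficients in $L^\infty$, and the path $g$ depends continuously on them in probability. Since the regular pairs form an open set, $\mathscr G$ is open.

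{\it Density.} After adding a small multiple of $I$ to $Q$ and $\wh Q$, we may assume that the two semidefinite matrices in (A2) are uniformly positive definite. Detectability is then automatic, and (A2)--(A3) survive small perturbations.

Let $C_1,z_1$ be small periodic functions. Add $C_1$ to $C$ and to $\wh C$, and add $z_1-C_1x^*$ to $\sigma$. Then adjust $Q,S,\wh Q,\wh S,q,r$ so that, with the original $P$, the six expressions
\begin{gather*}
C^\top PC+Q,\qquad D^\top PC+S,\qquad\wh C^\top P\wh C+\wh Q,\qquad\wh D^\top P\wh C+\wh S,\\
\wh C^\top P\sigma+q,\qquad\wh D^\top P\sigma+r
\end{gather*}
keep their values. By \eqref{Ric} and \eqref{gains}, the functions $P,\Pi,\eta,\Theta,\wh\Theta,v$ and $x^*$ do not change. So $(\cA,\cC,z)$ becomes $(\cA,\cC+C_1,z+z_1)$. Lemma \ref{ripple} provides arbitrarily small trigonometric polynomials $C_1,z_1$ for which the new coefficients lie in $\mathscr G$. These operations preserve smoothness and the absence of mean-field terms.
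\end{proof}

\section{Moment exponents and the tail of the turnpike}\label{S4}

Throughout Sections \ref{S4} and \ref{S5} we assume (A1)--(A4). We replace $\tau$ by $N\tau$ and take it as the unit of time. This multiplies all exponents by the same factor, so we may suppose $N=\tau=1$.

Let $X_\infty$ solve \eqref{closed} with $X_\infty(0)=x$. The error in its mean is
$$e(t)=\E X_\infty(t)-x^*(t)=\wh\Phi(t)(x-x^*(0)).$$
Put $Y_k=X_\infty(k)-\E X_\infty(k)$, $Y_k^*=Y^*(k)$ and $g_k=(M_k,\xi_k)=g(k)g(k-1)^{-1}$. Then
\begin{equation}\label{rec}
Y_k^*=M_kY_{k-1}^*+\xi_k,\qquad Y_k=M_kY_{k-1}+\xi_k+\zeta_k,\qquad Y_0=0.
\end{equation}
Here $\zeta_k$ is the value at time $k$ of the solution of
$$d\zeta=\cA\zeta\,dt+(\cC\zeta+\wh\cC e)dW,\qquad\zeta(k-1)=0.$$
The triples $(M_k,\xi_k,\zeta_k)$ have moments of all orders and are independent of each other and of $Y_0^*$. The $g_k$ are identically distributed, and $\rho=\law(Y_0^*)$ is a centered invariant law for the first recursion. Each $\zeta_k$ is centered and depends linearly on $x-x^*(0)$.

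Write $\Phi_{k,l}=M_k\cdots M_{l+1}$ and $\Phi_k=\Phi_{k,0}$. For $p\ge1$ and $\e>0$,
\begin{equation}\label{basic}
e^{\Lambda(p)k}\le\E|\Phi_k|^p\le Ke^{(\Lambda(p)+\e)k},\qquad
\|\zeta_k\|_p\le K|e(k-1)|\le Ke^{(\wh\gamma+\e)k}.
\end{equation}
Minkowski's inequality, applied to $Y_k=\sum_{l=1}^k\Phi_{k,l}(\xi_l+\zeta_l)$, gives the first bound in
\begin{equation}\label{mom}
\sup_k\|Y_k\|_p<\infty,\qquad\|Y_0^*\|_p<\infty,\qquad1\le p<\kappa.
\end{equation}
The second follows by Fatou's lemma, because $Y_k^*-Y_k=\Phi_kY_0^*\to0$ in $L^2$ when $x=x^*(0)$. The same expansion, applied to the difference of any two solutions $X,X'$ of \eqref{closed}, gives
\begin{equation}\label{sync}
\|X(k)-X'(k)\|_\alpha\le Ke^{\beta k}\|X(0)-X'(0)\|_\alpha,\qquad\alpha\ge2,\quad\beta>\max\{\wh\gamma,\Lambda(\alpha)/\alpha\}.
\end{equation}

The next two propositions belong to the circle of results in \cite{Kesten,GL}. Under (A4) they have short direct proofs.

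\begin{proposition}\label{convex}
The index $\kappa$ is finite, and $\Lambda$ is strictly convex.
\end{proposition}

\begin{proof}
By (A4) there is $a>1$ such that the smallest singular value of $M_1$ exceeds $a$ with some probability $c>0$. Thus $\E|\Phi_k|^p\ge(ca^p)^k$, and $\Lambda(p)>0$ for large $p$.

Let $0<p_1<p_2$ and $p=(p_1+p_2)/2$. Put $\bar M_j=M_j/|M_j|$. Since $M_j$ has a density, the conditional law of $|M_j|$ given $\bar M_j$ has no atoms. Hence
$$\vartheta_j=\frac{\E[|M_j|^p\mid\bar M_j]}{\big(\E[|M_j|^{p_1}\mid\bar M_j]\,\E[|M_j|^{p_2}\mid\bar M_j]\big)^{1/2}}<1\quad\text{a.s.}$$
For $\vartheta<1$ put $\e=\E[|M_1|^p;\vartheta_1>\vartheta]$, which tends to zero as $\vartheta\uparrow1$.

Consider the event that at least half of $\vartheta_1,\dots,\vartheta_k$ are at most $\vartheta$. On this event, condition on all the $\bar M_j$ and use the Cauchy--Schwarz inequality. On its complement, use $|\Phi_k|\le\prod_j|M_j|$. For $\e\le1$ this gives
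$$\E|\Phi_k|^p\le\vartheta^{k/2}\big(\E|\Phi_k|^{p_1}\,\E|\Phi_k|^{p_2}\big)^{1/2}+2^k(1+\E|M_1|^p)^k\e^{k/2}.$$
Taking $\vartheta$ close to one, we obtain $\Lambda(p)<(\Lambda(p_1)+\Lambda(p_2))/2$.
\end{proof}

\begin{proposition}\label{balls}
For $\delta\in(0,1)$ and $\kappa'>\kappa$ there is $c>0$ such that
$$\rho\big(\mathbb B(y,\delta w(y))\big)\ge c\,w(y)^{-\kappa'},\qquad y\in\R^n.$$
\end{proposition}

\begin{proof}
The supports of the laws of $g(k)$, $k\ge1$, together form a semigroup that contains a neighborhood of $I$. Since $G$ is connected, this semigroup is $G$. So every nonempty open subset of $G$ is charged by the law of some $g(k)$. By invariance, $\rho$ has full support. This proves the claim on bounded sets.

Fix a connected component $\cO$ of $\R^n\setminus\{0\}$; there are two only when $n=1$. Matrices of positive determinant act transitively on $\cO$. Put $\cO_s=\{y\in\cO:s/4\le|y|\le4s\}$.

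{\it Step 1.} For $L\ge1$ there is $c(\delta,L)>0$ such that
\begin{equation}\label{harnack}
\rho\big(\mathbb B(y,\delta|y|)\big)\ge c(\delta,L)\rho(\cO_s),\qquad y\in\cO,\quad1\le s\le|y|\le Ls.
\end{equation}
Indeed, the pairs $(a,a')\in\cO_1\times\cO$ with $1\le|a'|\le L$ form a compact set. By transitivity, it is covered by open sets $U_1,\dots,U_J$ for which there are nonempty open sets $O_j\subset G$ with
$$|Ma-a'|+|\xi|<\delta,\qquad(a,a')\in U_j,\quad(M,\xi)\in O_j.$$
Choose $k_j$ with $\Prob(g(k_j)\in O_j)>0$. Given $s$ and $y$, there is $j$ for which $\{y'\in\cO_s:(y'/s,y/s)\in U_j\}$ has mass at least $\rho(\cO_s)/J$. Every element of $O_j$ maps this set into $\mathbb B(y,\delta s)$. Invariance of $\rho$ gives \eqref{harnack}.

{\it Step 2.} Put $c_0=c(1/2,1)$. There are $k$ and $L\in\{2,4,8,\dots\}$ with
$$c_0\,\Prob(L\le|\Phi_k|<2L)\ge2L^{-\kappa'}.$$
Otherwise $\sup_k\E|\Phi_k|^p$ would be finite for $\kappa<p<\kappa'$, contrary to $\Lambda(p)>0$.

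Suppose $g(k)=(M,\xi)$ satisfies $L\le|M|<2L$ and $|\xi|\le sL/4$. Choose a unit vector $a\in\cO$ with $|Ma|=|M|$. Then $g(k)$ maps $\mathbb B(sa,s/2)$ into $\cO_{sL}$, and by \eqref{harnack} this ball has mass at least $c_0\rho(\cO_s)$. For all $s$ beyond some $s_0\ge1$, the restriction on $\xi$ removes at most half of the probability. Invariance now yields
$$\rho(\cO_{sL})\ge L^{-\kappa'}\rho(\cO_s),\qquad s\ge s_0.$$
Hence $\rho(\cO_{s_0L^j})\ge cL^{-j\kappa'}$. Apply \eqref{harnack} with $s=s_0L^j$ to finish the proof.
\end{proof}

By \eqref{mom} and Proposition \ref{balls}, the moments of $\rho$ are finite below order $\kappa$ and infinite above it. In this sense $\kappa$ is the tail index of the turnpike.

\section{Long-time behavior of the closed-loop law}\label{S5}

Fix $\alpha\in[2,\kappa)$ and put
\begin{equation}\label{gamma}
p_\alpha=1+\kappa\Big(1-\frac1\alpha\Big)\in(\alpha,\kappa),\qquad\gamma_\alpha=\max\{\wh\gamma,\Lambda(2),\Lambda(p_\alpha)\}<0.
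\end{equation}
In this section we show that $\gamma_\alpha$ is the exponent of $d_\alpha(\law(Y_k),\rho)$.

Let $Z(s)$, $0\le s\le1$, be a random absolutely continuous path with $Z(0)\in L^\alpha$ and $\int_0^1\|\dot Z(s)\|_\alpha ds<\infty$. Its laws solve the continuity equation with velocity $\E[\dot Z(s)\mid Z(s)]$. By \cite[Theorem 8.3.1]{AGS},
\begin{equation}\label{BBineq}
d_\alpha\big(\law(Z(0)),\law(Z(1))\big)\le\int_0^1\big\|\E[\dot Z(s)\mid Z(s)]\big\|_\alpha ds.
\end{equation}
One period of the flow sends a position and velocity $(Z,V)$ to $(gZ,MV)$. In the next two lemmas $g=(M,\xi)$ is a copy of $g_1$. They show that the conditional expectation in \eqref{BBineq} averages out the fine structure of the velocity.

\begin{lemma}\label{average}
For every $\e>0$ there is $\delta\in(0,1/2)$ with the following property. Let $(Z,Z',V)$ be independent of $g$, where $V\in L^\alpha$, $Z'$ takes countably many values, and $|Z-Z'|\le\delta w(Z')$. Then
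$$\big\|\E[MV\mid gZ]\big\|_\alpha\le\e\|V\|_\alpha+2\|M\|_\alpha\big\|\E[V\mid Z']\big\|_\alpha.$$
\end{lemma}

\begin{proof}
For $\sh\in G$, let $F_\sh$ be the density of $g\sh$. Set
$$\omega(\delta)=\sup_{|\sh-I|\le\delta}\int_G|M|^\alpha\,|F_\sh-F_I|(M,\xi)\,dM\,d\xi.$$
Right multiplication by $\sh$ is a linear change of the variables $(M,\xi)$. For $|\sh-I|\le1/2$, the induced operators on $L^1(|M|^\alpha dM\,d\xi)$ are uniformly bounded. Approximating $F_I$ by continuous functions with compact support, we see that $\omega(\delta)\to0$ as $\delta\to0$.

Now take
$$\sh=I+w(Z')^{-2}\begin{pmatrix}Z-Z'\\0\end{pmatrix}\begin{pmatrix}Z'\\1\end{pmatrix}^{\!\top},\qquad g'=(M',\xi')=g\sh.$$
Then $|\sh-I|\le\delta$ and $\sh Z'=Z$. Hence $gZ=g'Z'$ and $|M'-M|\le\delta|M|$. It follows that
\begin{equation}\label{av1}
\big\|\E[MV\mid gZ]\big\|_\alpha\le\delta\|M\|_\alpha\|V\|_\alpha+\big\|M'\,\E[V\mid g',Z']\big\|_\alpha.
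\end{equation}
Write $\E'$ for conditional expectation given $Z'$. Given $(Z,Z',V)$, the density of $g'$ is $F_\sh$. Given $Z'$ alone, it is $\bar F=\E'F_\sh$. By Bayes' formula,
$$\E[V\mid g',Z']=\E'V+\mathcal R(g'),\qquad\mathcal R=\E'[V(F_\sh-\bar F)]/\bar F.$$
Since $\E'|F_\sh-\bar F|\le2\bar F$, H\"older's inequality gives
$$|\mathcal R|^\alpha\bar F\le2^{\alpha-1}\E'\big[|V|^\alpha|F_\sh-\bar F|\big].$$
Multiply by $|M|^\alpha$, integrate over $G$, and take expectations. As $\int|M|^\alpha|F_\sh-\bar F|\le2\omega(\delta)$, we get
$$\|M'\mathcal R(g')\|_\alpha\le2\omega(\delta)^{1/\alpha}\|V\|_\alpha.$$
Also $\|M'\E'V\|_\alpha\le2\|M\|_\alpha\|\E'V\|_\alpha$ by independence. Insert these two bounds in \eqref{av1} and take $\delta$ small.
\end{proof}

For $p\ge2$, let $\mathscr F_p$ be the set of $C^1$ maps $f:\R^n\to\R^n$ with $|f|\le w^{p-1}$ and $|\nabla f|\le w^{p-2}$. For $Z,V\in L^p$ define
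$$[Z,V]_p=\sup_{f\in\mathscr F_p}\E\lan f(Z),V\ran.$$

\begin{lemma}\label{DFineq}
Let $p_\alpha<p<\kappa$ and $\e>0$. There is $K$ such that
$$\big\|\E[MV\mid gZ]\big\|_\alpha\le\e\big\|\E[V\mid Z]\big\|_\alpha+Ks^{-1+1/\alpha}[Z,V]_p$$
whenever $(Z,V)\in L^p$ is independent of $g$, $s\in(0,1]$, and $\law(Z)\ge s\rho$.
\end{lemma}

\begin{proof}
Replacing $V$ by $\E[V\mid Z]$ changes none of the three terms. So assume that $V$ is a function of $Z$. Take $\delta$ from Lemma \ref{average}.

Choose a maximal disjoint family of balls $\mathbb B(y_i,\delta w(y_i)/8)$. Since $w$ is $1$-Lipschitz, the balls $\mathbb B(y_i,\delta w(y_i)/2)$ cover $\R^n$. On $\mathbb B_i=\mathbb B(y_i,\delta w(y_i))$, the function $w$ is within a factor two of $w(y_i)$. Comparison of volumes then shows that the $\mathbb B_i$ have bounded overlap. Normalizing cutoff functions, we obtain a smooth partition of unity $(\chi_i)$ with
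$$\operatorname{supp}\chi_i\subset\mathbb B_i,\qquad|\nabla\chi_i|\le K/w(y_i),\qquad\chi_i\ge c\ \text{ on }\mathbb B(y_i,\delta w(y_i)/2).$$

Given $Z$, and independently of $g$, let $Z'$ equal $y_i$ with probability $\chi_i(Z)$. The number $\kappa'=(p-1)/(1-1/\alpha)$ exceeds $\kappa$. So Proposition \ref{balls} gives $\E\chi_i(Z)\ge cs\,w(y_i)^{-\kappa'}$, and
$$\big\|\E[V\mid Z']\big\|_\alpha=\Big(\sum_i\frac{|\E[\chi_i(Z)V]|^\alpha}{(\E\chi_i(Z))^{\alpha-1}}\Big)^{1/\alpha}
\le Ks^{-1+1/\alpha}\sum_iw(y_i)^{p-1}\big|\E[\chi_i(Z)V]\big|.$$
The last sum equals $\E\lan f(Z),V\ran$ for $f=\sum_iw(y_i)^{p-1}\chi_ia_i$ and suitable unit vectors $a_i$. By bounded overlap, $f/K\in\mathscr F_p$ for a constant $K$ that does not depend on the $a_i$. Lemma \ref{average} completes the proof.
\end{proof}

We next estimate $[Z,V]_p$ along the recursion. Given an integer $k_0\ge0$, put $\wt\zeta_l=\zeta_l\mathbf1_{\{l\le k_0\}}$ for $l\ge1$. Let $\wt Y_k$ solve the second recursion in \eqref{rec} with $\wt\zeta$ in place of $\zeta$, and put $\Delta_k=Y_k^*-\wt Y_k$. The bound \eqref{mom} holds for $\wt Y_k$, uniformly in $k_0$.

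\begin{lemma}\label{weak}
Let $2<p<\kappa$ and $\beta>\max\{\wh\gamma,\Lambda(2),\Lambda(p)\}$. Then
$$[\wt Y_k+\theta\Delta_k,\Delta_k]_p\le Ke^{\beta k}$$
for all $k,k_0\ge0$ and $\theta\in[0,1]$.
\end{lemma}

\begin{proof}
Choose $\beta_0$ strictly between the maximum and $\beta$. With $\wt\zeta_0=-Y_0^*$ we have $\Delta_k=-\sum_{l=0}^k\Phi_{k,l}\wt\zeta_l$. Put $Z_k=\wt Y_k+\theta\Delta_k$. For $0\le l\le k$,
$$Z_k=Z_{k,l}+\Phi_{k,l}Z_l,\qquad Z_{k,l}=\sum_{j=l+1}^k\Phi_{k,j}b_j,\qquad b_j=\xi_j+(1-\theta)\wt\zeta_j.$$
The pair $(Z_{k,l},\Phi_{k,l})$ is independent of $(Z_l,\wt\zeta_l)$, and $\wt\zeta_l$ is centered. Hence, for $f\in\mathscr F_p$,
\begin{align*}
\big|\E\lan f(Z_k),\Phi_{k,l}\wt\zeta_l\ran\big|
&=\big|\E\lan f(Z_k)-f(Z_{k,l}),\Phi_{k,l}\wt\zeta_l\ran\big|\\
&\le K\E\Big[|\Phi_{k,l}|^2|Z_l||\wt\zeta_l|\big(w(Z_{k,l})^{p-2}+|\Phi_{k,l}|^{p-2}|Z_l|^{p-2}\big)\Big]\\
&\le Ke^{\beta_0l}\Big(\E\big[|\Phi_{k,l}|^2w(Z_{k,l})^{p-2}\big]+\E|\Phi_{k,l}|^p\Big).
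\end{align*}
The last line uses independence, H\"older's inequality, \eqref{basic} and \eqref{mom}. Next,
$$w(Z_{k,l})^{p-2}\le(k+1)^{p-2}\Big(1+\sum_{j=l+1}^k|\Phi_{k,j}|^{p-2}|b_j|^{p-2}\Big).$$
Since $\Phi_{k,l}=\Phi_{k,j}M_j\Phi_{j-1,l}$, independence gives
$$\E\big[|\Phi_{k,l}|^2|\Phi_{k,j}|^{p-2}|b_j|^{p-2}\big]
\le\E|\Phi_{k,j}|^p\;\E\big[|M_j|^2|b_j|^{p-2}\big]\;\E|\Phi_{j-1,l}|^2\le Ke^{\beta_0(k-l)}.$$
The terms $\E|\Phi_{k,l}|^2$ and $\E|\Phi_{k,l}|^p$ satisfy the same bound. Summing over $j$ and $l$ gives $K(k+1)^pe^{\beta_0k}$, which is at most $Ke^{\beta k}$.
\end{proof}

\begin{proposition}\label{upper}
For every $x\in\R^n$, $\ \limsup_{k\to\infty}k^{-1}\log d_\alpha(\law(Y_k),\rho)\le\gamma_\alpha$.
\end{proposition}

\begin{proof}
Fix $\beta\in(\gamma_\alpha,0)$ and $\vartheta\in(0,1)$. Choose $p\in(p_\alpha,\kappa)$ with $\Lambda(p)<\beta$, and put $\e=e^{\beta/\vartheta}<1$. Given $k$, take $k_0=\lfloor(1-\vartheta)k\rfloor$. By \eqref{basic},
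\begin{equation}\label{trunc}
\|Y_k-\wt Y_k\|_\alpha\le\sum_{l=k_0+1}^k\|\Phi_{k,l}\|_\alpha\|\zeta_l\|_\alpha\le Ke^{\beta k_0}.
\end{equation}

Let $U$ be uniform on $(0,1)$ and independent of everything else. For $s\in[0,1]$ put
$$\theta_s=\min\{1,s/U\},\qquad Z_j(s)=\wt Y_j+\theta_s\Delta_j,\qquad V_j(s)=\dot\theta_s\Delta_j,$$
where $\dot\theta_s=U^{-1}\mathbf1_{\{U>s\}}$. The path $Z_j(\cdot)$ joins $\wt Y_j$ to $Y_j^*$. It equals $Y_j^*$ on $\{U\le s\}$. Thus, for $0<s<1$,
$$\law(Z_j(s))\ge s\rho,\qquad\E\dot\theta_s=\log(1/s),\qquad\|\dot\theta_s\|_\alpha\le s^{-1+1/\alpha}.$$
Conditioning on $U$ and applying Lemma \ref{weak}, we get $[Z_j(s),V_j(s)]_p\le K\log(1/s)e^{\beta j}$.

For $j\ge k_0$ we have $Z_{j+1}=g_{j+1}Z_j$ and $V_{j+1}=M_{j+1}V_j$, with $g_{j+1}$ independent of $(Z_j,V_j)$. Put $a_j(s)=\|\E[V_j(s)\mid Z_j(s)]\|_\alpha$. By Lemma \ref{DFineq} and \eqref{mom},
$$a_{j+1}(s)\le\e a_j(s)+Ks^{-1+1/\alpha}\log(1/s)e^{\beta j},\qquad a_{k_0}(s)\le Ks^{-1+1/\alpha}.$$
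Since $\e^{k-k_0}\le e^{\beta k}$, iteration gives
$$a_k(s)\le Ks^{-1+1/\alpha}\big(1+\log(1/s)\big)e^{\beta k_0}.$$
This is integrable in $s$. By \eqref{BBineq} and \eqref{trunc}, $d_\alpha(\law(Y_k),\rho)\le Ke^{\beta(1-\vartheta)k}$ with $K$ independent of $k$. Let $\vartheta\downarrow0$ and $\beta\downarrow\gamma_\alpha$.
\end{proof}

\begin{proposition}\label{lower}
For almost every $x\in\R^n$,
$$\liminf_{k\to\infty}k^{-1}\log d_\alpha(\law(Y_k),\rho)\ge\max\{\Lambda(2),\Lambda(p_\alpha)\}.$$
\end{proposition}

\begin{proof}
Fix $p\in[2,p_\alpha)$ and put $\Psi_k(x)=\E|Y_k|^p-\E|Y_k^*|^p$. We have
$$\big||y|^p-|y'|^p\big|\le p|y-y'|\big(|y|^{p-1}+|y'|^{p-1}\big)\quad\text{and}\quad\frac{(p-1)\alpha}{\alpha-1}<\kappa.$$
Apply H\"older's inequality to an arbitrary coupling and use \eqref{mom}. This gives
\begin{equation}\label{test}
|\Psi_k(x)|\le K\,d_\alpha(\law(Y_k),\rho).
\end{equation}

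First take $x=x_0:=x^*(0)$. Then $Y_k^*=Y_k+\Phi_kY_0^*$, where $Y_0^*$ is centered and independent of $(Y_k,\Phi_k)$. Its covariance is positive definite, because $\rho$ has full support. For $p\ge2$ there is $c_p>0$ such that \cite[Lemma 4.2]{Lind}
$$|y+y'|^p\ge|y|^p+p|y|^{p-2}\lan y,y'\ran+c_p|y'|^p.$$
The linear term has expectation zero. By conditional Jensen and \eqref{basic},
\begin{equation}\label{gap}
\e_k:=-\Psi_k(x_0)\ge c_p\E|\Phi_kY_0^*|^p\ge c\,\E|\Phi_k|^p\ge c\,e^{\Lambda(p)k}.
\end{equation}

For other initial states we must rule out cancellation. Since $Y_k$ is affine in $x$, the function $\Psi_k$ is convex. For $L>0$ and $k\ge2$, let
$$\mathcal N_k=\{x:|x-x_0|\le L,\ |\Psi_k(x)|\le\e_k/k^2\}.$$
Suppose that a ray from $x_0$ meets $\mathcal N_k$ at distances $s_1<s_2$. Between $x_0$ and the first point, $\Psi_k$ increases by at least $3\e_k/4$. By convexity,
$$\frac{2\e_k}{k^2}\ge(s_2-s_1)\frac{3\e_k}{4L}.$$
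So $s_2-s_1\le3L/k^2$. In polar coordinates, $\mathcal N_k$ therefore has Lebesgue measure at most $KL^n/k^2$. By the Borel--Cantelli lemma, almost every $x$ satisfies $|\Psi_k(x)|>\e_k/k^2$ for all large $k$.

Together with \eqref{test} and \eqref{gap}, this bounds the lower limit from below by $\Lambda(p)$. Take $p=2$, and then a sequence $p\uparrow p_\alpha$.
\end{proof}

\section{The exact turnpike exponent}\label{S6}

We can now answer the question of the introduction. Statements are in the original unit of time. In the proofs of Theorem \ref{main} and Proposition \ref{exit} we keep $\tau=1$.

\begin{theorem}\label{main}
Let {\rm(A1)--(A4)} hold. Then $2<\kappa<\infty$. Fix $\alpha\in[2,\kappa)$ and define $\gamma_\alpha$ by \eqref{gamma}.

{\rm(i)} For every $x\in\R^n$ and $0<\lambda<-\gamma_\alpha$ there is $K$, independent of $T$, such that
\begin{equation}\label{TP}
d_\alpha(\bar\mu_T(t),\mu^*(t))+d_\alpha(\bar\nu_T(t),\nu^*(t))\le K\big[e^{-\lambda t}+e^{-\lambda(T-t)}\big],\qquad t\in[0,T].
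\end{equation}

{\rm(ii)} For almost every $x$,
$$\lim_{t\to\infty}\frac1t\log\lim_{T\to\infty}d_\alpha(\bar\mu_T(t),\mu^*(t))=\gamma_\alpha.$$
For these $x$, estimate \eqref{TP} fails for every $\lambda>-\gamma_\alpha$.

{\rm(iii)} For almost every $x$,
$$\lim_{t\to\infty}\frac1t\log\lim_{T\to\infty}\|\bar X_T(t)-X^*(t)\|_\alpha=\max\{\wh\gamma,\Lambda(\alpha)/\alpha\}.$$
This number is strictly larger than $\gamma_\alpha$ if and only if $\wh\gamma<\Lambda(\alpha)/\alpha$. The latter inequality always holds when there are no mean-field terms.
\end{theorem}

It remains to control the effect of the finite horizon. We do this by feeding the estimate \eqref{rough} back into the Riccati equations. Put
$$u_\infty=\Theta(X_\infty-\E X_\infty)+\wh\Theta\E X_\infty+v.$$

\begin{proposition}\label{exit}
Under the assumptions of Theorem \ref{main}, let $\max\{\wh\gamma,\Lambda(2)\}<\beta<0$. Then
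$$\|\bar X_T(t)-X_\infty(t)\|_\alpha+\|\bar u_T(t)-u_\infty(t)\|_\alpha\le Ke^{\beta(T-t)},\qquad t\in[0,T].$$
\end{proposition}

\begin{proof}
Choose $\beta_0\in(\max\{\wh\gamma,\Lambda(2)\},\beta)$. By periodicity,
$$\E|\Phi(s)\Phi(t)^{-1}|^2+|\wh\Phi(s)\wh\Phi(t)^{-1}|\le Ke^{\beta_0(s-t)},\qquad s\ge t.$$
Put $\Sigma=P-P_T$ and $\wh\Sigma=\Pi-\Pi_T$. By \eqref{gains}, $|\Theta-\Theta_T|\le K|\Sigma|$ and $|\wh\Theta-\wh\Theta_T|\le K(|\Sigma|+|\wh\Sigma|)$. Subtracting the Riccati equations gives
\begin{align*}
&\dot\Sigma+\Sigma\cA+\cA^\top\Sigma+\cC^\top\Sigma\cC+(\Theta-\Theta_T)^\top(R+D^\top P_TD)(\Theta-\Theta_T)=0,\\
&\dot{\wh\Sigma}+\wh\Sigma\wh\cA+\wh\cA^\top\wh\Sigma+\wh\cC^\top\Sigma\wh\cC+(\wh\Theta-\wh\Theta_T)^\top(\wh R+\wh D^\top P_T\wh D)(\wh\Theta-\wh\Theta_T)=0.
\end{align*}
In the first equation, bound one factor of the quadratic term by \eqref{rough}. Variation of constants gives
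$$|\Sigma(t)|\le Ke^{\beta(T-t)}+K\int_t^Te^{\beta(s-t)}e^{-\lambda_0(T-s)}|\Sigma(s)|ds.$$
Gronwall's inequality for $e^{-\beta(T-t)}|\Sigma(t)|$ yields $|\Sigma(t)|\le Ke^{\beta(T-t)}$. Since
$$\int_t^Te^{\beta_0(s-t)}e^{\beta(T-s)}ds\le Ke^{\beta(T-t)},$$
the function $|\wh\Sigma|$ satisfies the same integral inequality, and hence the same bound.

The difference $\eta-\eta_T$ solves a backward linear equation with matrix $\wh\cA^\top$. Its terminal value is bounded, and its source is at most $K(|\Sigma|+|\wh\Sigma|)$. So it too obeys this bound. We conclude that
\begin{equation}\label{gainerr}
|\Theta_T-\Theta|(t)+|\wh\Theta_T-\wh\Theta|(t)+|v_T-v|(t)\le Ke^{\beta(T-t)}.
\end{equation}

Put $H=\bar X_T-X_\infty$, so that $H(0)=0$. By \eqref{mom}, $X_\infty$ is bounded in $L^\alpha$. Thus $H$ solves the homogeneous version of \eqref{closed} with additional drift and diffusion terms of $L^\alpha$ norm at most $Ke^{\beta(T-t)}(1+\|H(t)\|_\alpha)$. By \eqref{sync}, there is an integer $N_0$ such that the homogeneous equation does not increase the $L^\alpha$ norm over $N_0$ periods.

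Put $a_j=\|H(jN_0)\|_\alpha$ and $\delta_j=e^{\beta(T-jN_0)}$. The standard $L^\alpha$ estimate for SDEs on an interval of length $N_0$ gives
$$a_{j+1}\le a_j+K\delta_j(1+a_j),\qquad(j+1)N_0\le T.$$
Since $a_0=0$ and $\sum_{i\le j}\delta_i\le K\delta_j\le K$, we get $a_j\le K\delta_j$. The same SDE estimate covers intermediate times. The bound for the controls follows from \eqref{gainerr}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Proposition \ref{convex} gives $\kappa<\infty$. Put $\mathcal D(t)=d_\alpha(\law(X_\infty(t)),\mu^*(t))$. The difference of the means is at most $\mathcal D(t)$, so
\begin{equation}\label{split}
\mathcal D(k)\le|e(k)|+d_\alpha(\law(Y_k),\rho)\le3\mathcal D(k).
\end{equation}
Solutions of \eqref{closed} depend Lipschitz continuously in $L^\alpha$ on their initial values. Hence
\begin{equation}\label{interp}
c\,\mathcal D(k+1)\le\mathcal D(t)\le K\mathcal D(k),\qquad k\le t\le k+1.
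\end{equation}

(i) By Proposition \ref{upper}, \eqref{split} and \eqref{interp}, $\mathcal D(t)\le Ke^{-\lambda t}$. The feedback formulas give $d_\alpha(\law(u_\infty(t)),\nu^*(t))\le K\mathcal D(t)$. Now apply Proposition \ref{exit} with $\beta=-\lambda$.

(ii) By Proposition \ref{exit}, the inner limit is $\mathcal D(t)$. The Jordan decomposition of $\wh\Phi(1)$ shows that $k^{-1}\log|e(k)|\to\wh\gamma$ for $x$ outside a proper affine subspace. Combine this with Propositions \ref{upper} and \ref{lower}, \eqref{split} and \eqref{interp}. The last assertion follows by letting $T\to\infty$ in \eqref{TP}.

(iii) The inner limit is $\|X_\infty(t)-X^*(t)\|_\alpha$, which satisfies the analogues of \eqref{split} and \eqref{interp}. The upper bound is \eqref{sync}. For the lower bound, note that $Y_k^*-Y_k$ is the sum of $\Phi_kY_0^*$ and a functional of $W$. Since $Y_0^*$ is independent of $W$ and has positive definite covariance,
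$$\E\big[|Y_k^*-Y_k|^2\bigm|W\big]\ge c|\Phi_k|^2.$$
Thus $\|Y_k^*-Y_k\|_\alpha\ge ce^{\Lambda(\alpha)k/\alpha}$. Together with the asymptotics of $e(k)$, this proves the formula.

To compare the two exponents, write $p_\alpha=\frac1\alpha\,\alpha+(1-\frac1\alpha)\kappa$. Strict convexity and $\Lambda(0)=\Lambda(\kappa)=0$ give
$$\Lambda(p_\alpha)<\frac{\Lambda(\alpha)}\alpha,\qquad\Lambda(2)\le\frac{2\Lambda(\alpha)}\alpha<\frac{\Lambda(\alpha)}\alpha.$$
The stated equivalence follows. Without mean-field terms we have $\Pi=P$ and $\wh\cA=\cA$, so $\wh\Phi=\E\Phi$. Then $\wh\gamma\le\Lambda(1)<\Lambda(\alpha)/\alpha$.
\end{proof}

In dimension one the exponents are explicit.

\begin{corollary}\label{scalar}
Let $n=1$ and let {\rm(A1)--(A4)} hold. Put $\mathsf a=\tau^{-1}\int_0^\tau\cA\,dt$ and $\mathsf c=\tau^{-1}\int_0^\tau\cC^2dt$. Then $\kappa=1-2\mathsf a/\mathsf c$ and
$$-\gamma_2=\min\{-\wh\gamma,\lambda_*\},\qquad
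\lambda_*=\begin{cases}\mathsf c(\kappa^2-4)/8,&2<\kappa\le6,\\ \mathsf c(\kappa-2),&\kappa\ge6.\end{cases}$$
The corresponding rate for the $L^2$ norm of the trajectory error is $\min\{-\wh\gamma,\mathsf c(\kappa-2)/2\}$.
\end{corollary}

\begin{proof}
Condition (A4) forces $\mathsf c>0$. The variable $\Phi(\tau)$ is lognormal, so $\Lambda(p)=\mathsf cp(p-\kappa)/2$. Evaluate this at $p=2$ and $p=1+\kappa/2$.
\end{proof}

So, in dimension one and when the mean relaxes quickly, passing from trajectories to laws multiplies the rate by $\min\{(\kappa+2)/4,\,2\}$. All the regimes occur. Take $\tau=1$, $A=(1-\kappa)/2$, $C=Q=R=1$, $\sigma(t)=1+\cos(2\pi jt)$ and any constant $\bar A<-A$, with all other coefficients zero. Then $\wh\gamma=A+\bar A$, and (A4) holds for large $j$ by Lemmas \ref{regular} and \ref{ripple}.

We end by showing that (A4) cannot be omitted, and that the rate is not a continuous function of the coefficients.

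\begin{example}
Let $n=m=\tau=1$, $A=-1$ and $C=b=Q=R=1$. Let all other coefficients except $\sigma$ vanish. Then (A1)--(A3) hold, the optimal control is zero, and
$$dX=(1-X)dt+(X+\sigma)dW.$$
For every $\sigma$ we have $x^*=1$, $z=1+\sigma$, $\wh\gamma=-1$, $\Lambda(p)=p(p-3)/2$ and $\kappa=3$. So $\gamma_2=-5/8$, while $\max\{\wh\gamma,\Lambda(2)/2\}=-1/2$.

First let $\sigma(t)=\e\cos(2\pi jt)$, with any $\e>0$ and with $j$ large. By Lemma \ref{regular} and the second case of Lemma \ref{ripple}, (A4) holds. The quadratic Wasserstein exponent is therefore $-5/8$ for almost every $x$.

Now let $\sigma=0$. Then
$$X(t)=\Phi(t)\Big(x+\int_0^t\Phi(s)^{-1}ds\Big),\qquad\Phi(t)=e^{W(t)-3t/2}.$$
Solutions with $x>0$ stay positive, so $\mu^*$ is carried by $[0,\infty)$. Take $x<0$. Girsanov's theorem with the density $e^t\Phi(t)^2=e^{2W(t)-2t}$ gives
$$d_2(\law(X(t)),\mu^*)^2\ge\E\big[(X(t)^-)^2\big]
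=e^{-t}\,\E\Big[\Big(\Big(x+\int_0^te^{-W(s)-s/2}ds\Big)^{-}\Big)^2\Big].$$
The integral over $[0,\infty)$ is distributed as twice the reciprocal of a standard exponential variable \cite{Duf}. It is thus smaller than $|x|/2$ with positive probability, and the right side is at least $ce^{-t}$. The synchronous coupling gives the reverse bound. Hence the exponent equals $-1/2$ for every $x<0$.

On this half-line of initial states, the law of the unperturbed problem converges no faster than its trajectory. A periodic perturbation of arbitrarily small amplitude raises the rate from $1/2$ to $5/8$ for almost all of them.
\end{example}

\end{document}
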